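# How Much Randomization Do Policy Gradient Methods Need for the Linear Quadratic Regulator?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fazel, Ge, Kakade and Mesbahi proved that policy gradient methods solve the linear quadratic regulator despite its non-convexity. Their bounds are polynomial in $1/\mu$, where $\mu$ is the smallest eigenvalue of the initial state covariance. For a convex objective, such a factor would matter only at high accuracy. This work shows that here it matters at constant accuracy, even when the initial policy is good from every state, and it determines the exponent. Gradient flow can need time $1/(\mu\,\mathrm{polylog}(1/\mu))$ when the dimension and all other parameters are polylogarithmic in $1/\mu$. In every fixed dimension, time $O(\mu^{-1}\log(1/\mu))$ suffices. The gradient domination constant is improved from $\mu^{-2}$ to the optimal order $\mu^{-3/2}$. Finally, with a deterministic initial state, gradient descent with a line search can need exponentially many iterations, although the state correlation matrix is well conditioned at both the initial and the optimal policy.

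## 1 Introduction

The linear quadratic regulator (LQR) is the standard example of a non-convex policy optimization problem that local search solves efficiently. The guarantee, due to Fazel et al. [7], has a proviso: the initial state must be random in every direction. Those authors stress the role of this randomization in their analysis. Their bounds deteriorate polynomially as it weakens, and they say nothing when it is absent.

There are reasons to suspect that this is an artifact. A rarely visited direction contributes little to the cost, so learning it slowly ought to be harmless. That is what happens in least squares, where gradient descent reaches any fixed accuracy at a rate independent of the smallest eigenvalue of the data covariance. Moreover, the LQR cost is convex in the control sequence.

This work shows that the dependence is real, and finds its order. Starting from a well-behaved policy, the gradient updates themselves can create an exploration problem that only the randomization resolves in reasonable time.

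### 1.1 The optimal control problem

The dynamics are $x_{t+1}=Ax_t+Bu_t$, with $x_t\in\mathbb R^d$ and $u_t\in\mathbb R^k$. The policy $u_t=-Kx_t$ has cost

$$C(K)=\mathbb E\sum_{t\ge0}\left(x_t^\top Qx_t+u_t^\top Ru_t\right)=\mathrm{Tr}(P_K\Sigma_0),$$

where $Q,R\succ0$, $\Sigma_0=\mathbb E\,x_0x_0^\top$, and $P_K$ is the cost-to-go matrix. Let $K^*$ be the Riccati gain, and put

$$\Delta(K)=C(K)-C(K^*),\qquad \mu=\sigma_{\min}(\Sigma_0).$$

To isolate the role of $\mu$, call a problem with a stabilizing initial gain $K_0$ **$L$-regular** if

$$\|A\|,\ \|B\|,\ \|Q\|,\ \|Q^{-1}\|,\ \|R\|,\ \|R^{-1}\|,\ \|\Sigma_0\|,\ \|P_{K_0}\|\ \le\ L.$$

The last bound says that $K_0$ has moderate cost from *every* state. Regularity gives $\|K_0\|,\|K^*\|\le L$, and it bounds every parameter in the exact-gradient rates of [7], other than $1/\mu$, by $\mathrm{poly}(d,L)$.

Let $T_\varepsilon$ be the time at which the gradient flow $\dot K=-\nabla C(K)$, started at $K_0$, reaches $\Delta\le\varepsilon$. It is the limit of stepsize times iteration count as the stepsize tends to zero. If $C$ were convex, then $T_\varepsilon\le\|K_0-K^*\|_F^2/(2\varepsilon)\le\mathrm{poly}(d,L)/\varepsilon$ would hold for every $\mu$.

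### 1.2 Contributions of this work

- **(Lower bound)** There are problems with $d,L\le\mathrm{polylog}(1/\mu)$ and $\Delta(K_0)\le2$ for which $T_{1/4}\ge1/(\mu\,\mathrm{polylog}(1/\mu))$.
- **(Matching upper bound)** In every fixed dimension, $T_\varepsilon$ is of order at most $\mu^{-1}\log(1/(\mu\varepsilon))$. The optimal exponent of $1/\mu$ is therefore exactly one.
- **(Gradient domination)** The constant in the central inequality of [7] improves from $\mu^{-2}$ to $\mu^{-3/2}$, and no further.
- **(Deterministic initial state)** Gradient descent with a line search can need $3^{d-2}$ iterations to reduce $\Delta$ by a constant factor, on a $\mathrm{poly}(d)$-regular problem. The same holds for the natural gradient and Gauss-Newton methods under inverse polynomial damping.

### 1.3 Related work

**Convergence guarantees.** The analysis in [7] was refined in [4] and developed for continuous time in [6, 11]. These results assume a positive definite initial covariance. The best discrete-time gradient domination constant known to the author has order $\mu^{-2}$. Watanabe and Zheng [14] allow a singular covariance under an additional condition on the state Gramian, and obtain gradient domination on compact sets of gains.

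**Degenerate initial states.** Razin et al. [12] study how policy gradient extrapolates to unseen initial states. The closest work is by Liu [10]. In continuous time, with a singular covariance, it shows that gradient flow can reach the stability boundary. With added excitation $\mu$, the stability margin falls to order $\sqrt\mu$ and $\|P_K\|$ rises to order $\mu^{-1/2}$. It was thus known that the flow can worsen the policy in unvisited directions. Those results concern stability, whereas the present ones concern running time. In the examples below every closed loop is nilpotent, so the spectral stability margin never changes.

**Lower bounds for Markov decision processes.** Chains with exponentially small policy gradients appear in [1], and softmax policy gradient can take exponential time [9]. These constructions use nonlinear features of finite decision processes and do not yield LQR problems.

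**Techniques.** The approximate conservation laws used here are relatives of the balancing identities for homogeneous networks [2, 8]. The fixed-dimension upper bound uses the curve of minimal gradient norm (the talweg), an idea taken from D'Acunto and Kurdyka [5]; see also [3].

## 2 Preliminaries and Background

For a stabilizing $K$, write $A_K=A-BK$ and

$$\Sigma_K=\sum_{t\ge0}A_K^t\Sigma_0(A_K^t)^\top,\qquad H_K=R+B^\top P_KB,\qquad E_K=RK-B^\top P_KA_K.$$

Abbreviate $A_*=A_{K^*}$ and $H_*=H_{K^*}$. The following facts are proved in [7]:

$$\nabla C(K)=2E_K\Sigma_K,\qquad \Delta(K)\le\frac{\|\Sigma_{K^*}\|}{\sigma_{\min}(R)}\|E_K\|_F^2\le\frac{\|\Sigma_{K^*}\|}{\sigma_{\min}(R)\mu^2}\|\nabla C(K)\|_F^2.\tag{1}$$

Put $D=K-K^*$ and $X=P_K-P_{K^*}$. Since $E_{K^*}=0$, subtracting the defining equations at $K$ and $K^*$ gives

$$X=D^\top H_*D+A_K^\top XA_K,\qquad E_K=H_*D-B^\top XA_K.\tag{2}$$

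In particular, $\Delta(K)=\mathrm{Tr}(D^\top H_*D\,\Sigma_K)$. Also define

$$\kappa=\Big\|\sum_{t\ge0}A_*^t(A_*^t)^\top\Big\|.$$

This quantity does not depend on $\Sigma_0$. It satisfies $\kappa\le\|\Sigma_{K^*}\|/\mu$, and $\kappa\le dL^2$ for an $L$-regular problem. When $\mu>0$, the sublevel sets of $C$ are compact [4], so the flow exists for all time.

**The natural policy gradient.** The exact natural gradient and Gauss-Newton updates are $K\leftarrow K-\eta E_K$ and $K\leftarrow K-H_K^{-1}E_K$. With $1/\eta=\|R\|+\|B\|^2C(K_0)/\mu$, they contract $\Delta$ by the factors $1-\eta\sigma_{\min}(R)\mu/\|\Sigma_{K^*}\|$ and $1-\mu/\|\Sigma_{K^*}\|$, respectively [7]. Neither direction involves $\Sigma_0$. One may therefore apply these bounds with $\Sigma_0=I$ and then use $\Delta\le\|\Sigma_0\|\mathrm{Tr}X$. On an $L$-regular problem, both methods take $\mathrm{poly}(d,L)\log(1/\varepsilon)$ steps, however small $\mu$ is.

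## 3 The (non-convex) Optimization Landscape

The last bound in (1) loses a factor of $\sqrt\mu$.

**Lemma 1.** (Gradient domination) *If $\mu>0$ and $K$ is stabilizing, then*

$$\|K-K^*\|_F\le\frac{\sqrt\kappa}{2\sigma_{\min}(R)\,\mu}\|\nabla C(K)\|_F,\qquad \Delta(K)\le\frac{\sqrt{\kappa\|\Sigma_{K^*}\|}}{4\sigma_{\min}(R)\,\mu^{3/2}}\|\nabla C(K)\|_F^2.$$

*Proof.* By (2), and by (1) applied with $\Sigma_0=I$,

$$\sigma_{\min}(R)\|D\|_F^2\le\mathrm{Tr}X\le\kappa\|E_K\|_F^2/\sigma_{\min}(R).$$

Since $\Sigma_K\succeq\mu I$, the first claim follows.

Next, (2) and $A_K=A_*-BD$ give $X=D^\top E_K+A_*^\top XA_K$. Iterating this identity and applying Cauchy–Schwarz,

$$\Delta(K)=\sum_{t\ge0}\big\langle DA_*^t\Sigma_0^{1/2},\,E_KA_K^t\Sigma_0^{1/2}\big\rangle\le\|\Sigma_{K^*}\|^{1/2}\|D\|_F\,\mathrm{Tr}(E_K\Sigma_KE_K^\top)^{1/2}.$$

The last factor is at most $\|\nabla C(K)\|_F/(2\sqrt\mu)$. Now insert the first claim. ∎

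Because $\kappa\le\|\Sigma_{K^*}\|/\mu$, Lemma 1 is never weaker than (1). Its exponent is optimal, as Appendix A shows.

**Lemma 2.** (Tightness) *There is a fixed system with $d=3$ such that, for $\Sigma_0=\mathrm{diag}(1,\mu,\mu)$ and every $\mu\in(0,1]$, some stabilizing $K$ has $\frac12\le\Delta(K)\le2$ and $\|\nabla C(K)\|_F\le4\mu^{3/4}$.*

The gain in Lemma 2 has a very large $P_K$. The main question is whether gradient updates ever reach such a gain from a regular start.

They can, for the following reason. Let $w$ be a row of the closed-loop matrix acting on two coordinates, where the state is nearly parallel to a vector $s$. The gradient in $w$ is then nearly parallel to $s$. If the cost forces $w\cdot s\approx0$, the gradient is nearly orthogonal to $w$, so $|w|$ is nearly conserved. When another gain rotates $s$, the row $w$ must rotate with it, and its effect on a rarely visited direction can grow. Several such rows in series make that direction so expensive that the policy avoids it, although the optimal policy uses it. The rows responsible then receive almost no gradient.

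## 4 Main Results

**Notation.** Vector norms are written $|\cdot|$. In the proofs, $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants only.

### 4.1 Weak randomization: the exact exponent

**Theorem 3.** (Upper bounds) *Suppose $\mu>0$, $K_0$ is stabilizing, and $0<\varepsilon<\Delta(K_0)$. Then*

$$T_\varepsilon\le\frac{\sqrt{\kappa\|\Sigma_{K^*}\|}}{4\sigma_{\min}(R)\,\mu^{3/2}}\log\frac{\Delta(K_0)}{\varepsilon}.$$

*Moreover, for a constant $c(d,k)$ depending only on the dimensions,*

$$T_\varepsilon\le c(d,k)\,\frac{\sqrt\kappa}{\sigma_{\min}(R)\,\mu}\,\log\frac{2\|H_*\|\,C(K_0)^2}{\varepsilon\mu\,\sigma_{\min}(R)\,\sigma_{\min}(Q)}.$$

**Theorem 4.** (Lower bound) *There is an absolute constant $c_1$ such that, for every integer $N\ge13$ and every $\beta\ge c_1N^2$, there is a $\beta^{c_1}$-regular problem with*

$$d=4N+2,\qquad k=2N+1,\qquad \mu=\beta^{-2N-400},\qquad \Delta(K_0)\le2,$$

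*whose gradient flow satisfies*

$$\Delta(K(\tau))\ge\tfrac12\qquad\text{for all }\ \tau\le\beta^{2N}=\beta^{-400}/\mu.$$

No attempt has been made to optimize the numerical exponents. Gradient descent converges to the flow on bounded time intervals as its stepsize $\eta$ tends to zero. For all small enough $\eta$, it therefore needs at least $\beta^{2N}/\eta$ iterations to reach accuracy $1/4$.

**Corollary 5.** (The exponent is one) *There are problems with $\mu\to0$, $d,L\le\mathrm{polylog}(1/\mu)$, and $T_{1/4}\ge1/(\mu\,\mathrm{polylog}(1/\mu))$. A bound $T_{1/4}\le f(d,k)L^p\mu^{-a}$, valid for all $L$-regular problems with some function $f$ and constant $p$, exists for every $a>1$ and for no $a<1$.*

*Proof.* For the first claim, take $\beta=c_1N^2$. For $a>1$, use Theorem 3. For $a<1$, fix $N$ with $2N>c_1p+a(2N+400)$ and let $\beta\to\infty$. ∎

On the problems in the first claim, the exact natural gradient needs only $\mathrm{polylog}(1/\mu)$ iterations, by Section 2.

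**Proof Sketch.** The system in Theorem 4 is a chain of $N$ stages. The optimal policy sends a unit signal down the chain. The flow is shown to block this signal, at constant extra cost, in three steps.

1. Twelve consecutive amplifying stages force $w\cdot s\approx0$ in the next stage upstream. The rotation described in Section 3 then turns that stage into an amplifier as well.
2. The inputs are coupled more weakly at each successive stage, so each new amplifier takes longer to undo than the previous one.
3. Old amplifiers may be undone, but the time-integrated cost passing through them is too small to undo the newer ones. A window of twelve amplifiers therefore moves upstream until time nearly $1/\mu$.

The full proof is in Appendix C.

### 4.2 No randomization: exponential time

The next result concerns discrete steps. Consider the update

$$K_{n+1}=K_n-\eta_nH_{K_n}^{-\theta}\,\nabla C(K_n)\,\big((1-\delta)\Sigma_{K_n}+\delta I\big)^{-1},\qquad\theta\in\{0,1\}.\tag{3}$$

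The choice $\theta=0$, $\delta=1$ is gradient descent. For $\delta<1$, it is the damped natural gradient method ($\theta=0$) or the damped Gauss-Newton method ($\theta=1$). Call a run **$M$-admissible** if $1/M\le\delta\le1$, $0\le\eta_n\le M$, and every step satisfies the Armijo condition

$$C(K_n)-C(K_{n+1})\ge\tfrac1M\langle\nabla C(K_n),K_n-K_{n+1}\rangle.\tag{4}$$

The stepsizes are otherwise arbitrary. Backtracking line search is included.

**Theorem 6.** (Exponential time) *There is an absolute constant $c_2>0$ with the following property. Let $N\ge10$, $M\ge1$ and $\rho=c_2/(N^5M^3)$. There are a system with $d=2N+2$ and $k=N$, a unit vector $\bar x$, and a gain $K_0$ such that, for $\Sigma_0=\bar x\bar x^\top+\mu I$ and every $0\le\mu\le\rho^3\,81^{-N}$:*

- *The problem is $O(N^2/\rho)$-regular, with $\Sigma_{K^*}\succeq I$, $\sigma_{\min}(\Sigma_{K_0})\gtrsim(\rho/N)^2$, and $3\rho\le\Delta(K_0)\le4\rho$.*
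- *Every $M$-admissible run has $\Delta(K_n)\ge\Delta(K_0)/5$ for all $n\le9^N$.*
- *The exact Gauss-Newton update reaches $K^*$ in $N$ steps.*

The proof is in Appendix D.

## 5 Conclusions and Discussion

For gradient flow, weak randomization costs a factor of $1/\mu$ in the worst case, and a good initial policy does not remove it. The exact natural gradient avoids this factor entirely. At constant accuracy, no convex objective could produce such a gap.

**Scope.** The sharp exponent concerns flow time. It does not determine the exponent for the iteration count with optimally chosen stepsizes. The examples are stabilizable but not controllable, which the setting of [7] allows.

**Open Problems.**

- Dimension dependence: the constant $c(d,k)$ is not shown to be polynomial. For bounds polynomial in the dimensions, the results here place the exponent between $1$ and $3/2$.
- Noise and large steps: the proofs use an exact block structure, and Theorem 6 uses (4). They do not show whether random parameter perturbations, or steps that increase the cost, can replace a random initial state.

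## A Helper lemmas

Writing $u=-K^*x+v$ and using (2), an LQR problem takes the form

$$x_{t+1}=A_*x_t+Bv_t,\qquad v_t=-Dx_t,\qquad \Delta=\mathbb E\sum_t v_t^\top H_*v_t.$$

The examples are specified in this form. The next lemma shows that they are genuine LQR problems.

**Lemma 7.** (Realization) *Let $A_*$ be stable, $\|B\|\le1$ and $H\succ0$. Put $Y=\sum_t(A_*^t)^\top A_*^t$ and $q=\sigma_{\min}(H)/(4\|Y\|^2)$. There are $A,Q,R$ whose optimal closed loop is $A_*$, with $H_*=H$ and*

$$\tfrac12H\preceq R\preceq H,\qquad \tfrac q2I\preceq Q\preceq qI,\qquad P_{K^*}=qY,\qquad\|K^*\|\le1.$$

*Proof.* Set

$$P=qY,\quad R=H-B^\top PB,\quad K^*=R^{-1}B^\top PA_*,\quad A=A_*+BK^*,\quad Q=qI-K^{*\top}RK^*.$$

Since $\|P\|\le\sigma_{\min}(H)/4$, the bounds on $R$ hold. Since $A_*^\top PA_*\preceq P$, one has $\|PA_*\|\le\|P\|$. Hence $\|K^{*\top}RK^*\|\le2\|P\|^2/\sigma_{\min}(H)=q/2$, which gives the bounds on $Q$ and $K^*$. Finally, $P=Q+K^{*\top}RK^*+A_*^\top PA_*$ and $E_{K^*}=0$, so $K^*$ is the Riccati gain. ∎

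Call a problem **layered** if its coordinates split into layers, arranged along a path or a cycle, such that:

- $A_*$ maps each layer into the next, and maps the last layer of a path to zero;
- each input acts on one layer, and different inputs act on different layers;
- $H_*$ and $\Sigma_0$ are diagonal.

A gain is layered if each row of $D$ is supported on the layer preceding the one on which its input acts.

**Lemma 8.** (Invariance) *For a stabilizing layered gain, $\Sigma_K$ and $X$ are block diagonal, $H_K$ is diagonal, and $E_K$ and $\nabla C(K)$ have the support pattern allowed for $D$. Hence all the methods above preserve layered gains.*

*Proof.* The matrix $A_K$ maps each layer into the next, and $D^\top H_*D$ is block diagonal. So every term in the series for $\Sigma_K$ and $X$ is block diagonal. The remaining claims follow from $H_K=H_*+B^\top XB$, (1) and (2). ∎

*Proof of Lemma 2.* Use scalar layers $x^{(1)},x^{(2)},x^{(3)}$, with next states $0$, $x^{(1)}+v_1$ and $v_2$, and take $H_*=I$. The gain $v_1=(h-1)x^{(1)}$, $v_2=bx^{(2)}$ has $\Delta=(h-1)^2+b^2(h^2+\mu)$. Choose $b=\mu^{-1/4}$ and $h=1/(1+b^2)$. Then $\frac12\le\Delta\le2$, $\partial_h\Delta=0$, and $\partial_b\Delta=2b(h^2+\mu)\le4\mu^{3/4}$. All other partial derivatives vanish by Lemma 8. ∎

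## B Analysis: the upper bounds

*Proof of Theorem 3.* Along the flow, $\dot\Delta=-\|\nabla C\|_F^2$. The first bound therefore follows from Lemma 1.

For the second, let $s\in[\varepsilon,\Delta(K_0)]$. The level set $\{\Delta=s\}$ is nonempty and compact. Let $\varphi(s)>0$ be the minimum of $\|\nabla C\|_F$ on it, and let $\Gamma(s)$ be the lexicographically first minimizer.

The graph of $\Gamma$ is defined by a first-order formula over the reals. The formula depends only on $(d,k)$ and has the problem data as parameters. Thus $\Gamma$ belongs to a fixed semialgebraic family of curves. For such a family there is a number $J$ such that each curve's domain splits into at most $J$ points and open intervals, with every coordinate $C^1$ and monotone on each interval [13, Chapters 3 and 7]. Consequently, the part of $\Gamma$ in any ball of radius $r$ has length at most $2rdkJ$.

Differentiating $\Delta(\Gamma(s))=s$ gives $1\le\varphi(s)\|\Gamma'(s)\|_F$. Using the first claim of Lemma 1,

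$$T_\varepsilon\le\int\frac{ds}{\varphi(s)^2}\le\int\frac{\|\Gamma'(s)\|_F}{\varphi(s)}\,ds\le\frac{\sqrt\kappa}{2\sigma_{\min}(R)\mu}\int\frac{\|\Gamma'(s)\|_F}{\|\Gamma(s)-K^*\|_F}\,ds.$$

Each shell $r/2<\|K-K^*\|_F\le r$ contributes at most $4dkJ$ to the last integral. By (2) and $\|\Sigma_K\|\le C(K)/\sigma_{\min}(Q)$,

$$\frac{\varepsilon\,\sigma_{\min}(Q)}{\|H_*\|C(K_0)}\le\|\Gamma(s)-K^*\|_F^2\le\frac{C(K_0)}{\mu\,\sigma_{\min}(R)}.$$

Counting the dyadic shells in this range completes the proof. ∎

## C Analysis: the weakly randomized case

This section proves Theorem 4. The constant $c_1$ is chosen large compared with all implied constants. Time is rescaled so that $\dot K=-\frac12\nabla C(K)$.

### C.1 The construction

For $1\le i\le N$, put

$$g=\beta^5,\quad e_i=\beta^{-i},\quad m_i=\beta^{i+70},\quad \bar m_i=\beta^{i+127},\quad \gamma_i=e_i/\bar m_i=\beta^{-2i-127}.$$

Note that $\mu\le\gamma_i$. The layers, in order, are

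$$\xi_*,\quad(\xi_N,o_N),\quad(y_N,z_N),\quad\dots,\quad(\xi_1,o_1),\quad(y_1,z_1),\quad o_0.$$

With $+$ denoting the next state, every $\xi^+$ is zero, and

$$o_N^+=\xi_*+v_*,\qquad y_i^+=\frac{\xi_i}{\sqrt{\bar m_i}},\qquad z_i^+=o_i+\frac{\bar v_i}{\sqrt{\bar m_i}},\qquad o_{i-1}^+=z_i-gy_i+\frac{v_i}{\sqrt{m_i}}.$$

Take $H_*=I$. The diagonal matrix $\Sigma_0$ has entry $1$ at $\xi_*$, entry $e_i$ at $\xi_i$, and entry $\mu$ elsewhere.

Put $\alpha=(-g,1)$. Layered gains are parameterized by $h,\vartheta_i,c_i$ and $w_i=(a_i,b_i)$ through

$$v_*=(h-1)\xi_*,\qquad \bar v_i=\vartheta_i\xi_i+\sqrt{\bar m_i}\,(c_i-1)o_i,\qquad v_i=\sqrt{m_i}\,(w_i-\alpha)\cdot(y_i,z_i).$$

In the rest of this appendix, $c_i$ denotes these parameters. Every layered gain has a nilpotent closed loop. The gain $K_0$ has $h=0$, all $c_i=1$, and

$$(w_i,\vartheta_i)=\big((0,|\alpha|),\,0\big)\quad(i\le12),\qquad (w_i,\vartheta_i)=(\alpha,\,g)\quad(i\ge13).$$

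Only twelve stages have $b_i\ne1$. Hence all entries of $K_0-K^*$, $A_*^t$ and $A_{K_0}^t$ are at most $\beta^{O(1)}$ in absolute value. Since $d\le\beta$, Lemma 7 and (2) show that the problem is $\beta^{O(1)}$-regular.

Put $s_i=(1,\vartheta_i)$, $\ell_i=w_i\cdot s_i$ and $\ell_i'=(w_i-\alpha)\cdot s_i$. The blocks of $\Sigma_K$ are $\mathrm{diag}(e_i,V_i)$ on $(\xi_i,o_i)$ and $S_i$ on $(y_i,z_i)$, where

$$V_N=h^2+\mu,\quad Z_i=c_i^2V_i+\mu,\quad S_i=\gamma_is_is_i^\top+\mathrm{diag}(\mu,Z_i),\quad V_{i-1}=w_i^\top S_iw_i+\mu.\tag{5}$$

The diagonal entries of $X$ at $o_i$ and $z_i$ are $p_i$ and $q_i$, where

$$p_0=0,\qquad q_i=m_i(b_i-1)^2+b_i^2p_{i-1},\qquad p_i=\bar m_i(c_i-1)^2+c_i^2q_i.\tag{6}$$

The gap is

$$\Delta=(h-1)^2+\sum_i\Big[e_i\vartheta_i^2+\bar m_i(c_i-1)^2V_i+m_i(w_i-\alpha)^\top S_i(w_i-\alpha)\Big].$$

At $K_0$, all $\ell_i$ vanish, so $Z_i\lesssim Ng^{26}\mu$. It follows that $\Delta(K_0)=1+O(\beta^{-3})\le2$. Therefore

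$$\int_0^\infty\|\dot K\|_F^2\,d\tau\le1.\tag{7}$$

### C.2 Identities along the flow

Drop the index $i$, and write $p=p_{i-1}$. The flow is

$$\begin{aligned}
\dot h&=1-h-p_Nh, & \bar m\dot c&=V\big(\bar m(1-c)-cq\big),\\
m\dot w&=-pSw-mS(w-\alpha),\qquad & \dot\vartheta&=-e\vartheta-p\gamma\ell b-m\gamma\ell'(b-1).
\end{aligned}\tag{8}$$

In particular, $h$ and all $c_i$ remain in $[0,1]$. Define

$$\psi_i=p_{i-1}\gamma_i\ell_i^2,\qquad U_i=\tfrac12(m_ia_i^2+\vartheta_i^2).$$

**Lemma 9.** (Approximate conservation) *At all times,*

$$\tfrac{d}{d\tau}\tfrac m2|w|^2=-p\,w^\top Sw-m\,w^\top S(w-\alpha),\tag{9}$$

$$\tfrac{d}{d\tau}\tfrac12(mb^2-\vartheta^2)=e\vartheta^2-m\gamma\ell'\vartheta-pb^2Z-mb(b-1)Z,\tag{10}$$

$$\dot U\le-e\vartheta^2-\psi+m\gamma g^2.\tag{11}$$

*Proof.* The first two follow by substituting (8). For the third, $a+(b-1)\vartheta=\ell'-g$, so

$$\dot U=-e\vartheta^2-\psi-\mu pa^2-m\gamma\ell'(\ell'-g)-m\mu a(a+g).$$

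Each of the last two terms is at most $m\gamma g^2/4$. ∎

### C.3 The moving window

Set $\tau_{12}=0$ and $\tau_j=\beta^{2j+81}$ for $13\le j\le N$. **Epoch $j$** is the interval $[\tau_{j-1},\tau_j]$. During this epoch, put $f=j-12$ and

$$\Phi=\sum_{i\ge f}\bar m_i(c_i-1)^2V_i+\sum_{i>f}m_i(b_i-1)^2Z_i,\qquad \Psi=q_fZ_f+\Phi.$$

By (5) and (6), $p_iV_i\le\bar m_i(c_i-1)^2V_i+q_iZ_i$ and $q_iZ_i\le m_i(b_i-1)^2Z_i+p_{i-1}V_{i-1}$. Together with the values of the parameters, this gives

$$p_iV_i\le\Psi,\qquad q_iZ_i\le\Psi,\qquad \gamma_i\tau_jg^4\le\beta^{-2}\qquad(i\ge f).\tag{12}$$

**Lemma 10.** (Moving window) *At every time $\tau$ in epoch $j$:*

*(i) For $i>f$, $|a_i|\le2g$ and $1-1/N\le b_i\le2g$. For $f<i<j$, also $b_i\ge g/2$.*

*(ii) $\int_{\tau_{j-1}}^\tau\Psi\le5g^2m_f$.*

*(iii) For $i<j$, $U_i(\tau)\le2m_i\gamma_ig^2\tau$.*

*Proof.* The proof is by induction on $j$. Assume that the lemma holds in all earlier epochs. Assume also that at time $\tau_{j-1}$, (i) holds strictly, (iii) holds, and $|w_f|^2\le2g^2$. These assumptions are true for $j=13$.

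By (11), statement (iii) persists throughout the epoch. For (i) and (ii), by continuity, it suffices to assume them on $[\tau_{j-1},\tau]$ and prove them strictly at $\tau$. Steps 1–4 do this, and Step 5 passes to the next epoch.

*Step 1: preliminary bounds.* Fix $i>f$. The first two bounds in (i) have held for this stage since time zero. By (8),

$$\vartheta\dot\vartheta\le-e\vartheta^2-p\gamma\,b\vartheta(a+b\vartheta)+m\gamma(a+g)^2/4.$$

Since $m\gamma=\beta^{-57}e$, this is negative when $|\vartheta|\ge4g$. Hence $|\vartheta_i|\le4g$, and $|\ell_i|,|\ell_i'|\lesssim g^2$.

Summing (ii) geometrically over the epochs and using (12),

$$\int_0^\tau(q_iZ_i+p_{i-1}V_{i-1})\lesssim g^2m_f.\tag{13}$$

By (8), $\bar m\,c\dot c\ge-qZ$. So (13) gives $c_i\ge1-1/N$. Now (6) and (i) imply

$$q_i\gtrsim g^2m_{f+1}\quad(i>f),\qquad p_i\gtrsim g^{22}m_{f+1}=\beta^{j+169}\quad(i\ge j-1).\tag{14}$$

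By (12), (14) and (ii), the integral of $Z_i$ over each epoch so far is $O(1/\beta)$. Thus $\int_0^\tau Z_i\lesssim N/\beta$.

*Step 2: statement (i).* For $i>f$, put $r_i=g^2\beta^{f-i}+N/\beta$. Observe that

$$w^\top S(w-\alpha)=b(b-1)Z+O(\gamma g^4),\qquad |b(b-1)|Z\le2qZ/m+Z.$$

Also $p\,w^\top Sw\le p_{i-1}V_{i-1}$ and $pb^2Z\le qZ$. Integrating (9) and (10), and using (12) and Step 1, gives

$$|w_i|^2=1+g^2+O(r_i),\qquad b_i^2=b_i(0)^2+\frac2{m_i}\int_0^\tau e_i\vartheta_i^2+O(r_i).\tag{15}$$

The first identity gives $|w_i|^2\le2g^2$.

For $f<i<j$, (iii) and (12) give $a_i^2\le1$, so $b_i>g/2$. For $i\ge j$, one has $b_i(0)=1$ and $r_i\lesssim N/\beta$, so $b_i>1-1/N$. Thus (i) holds strictly.

For $i\ge j+12$, one also has $e_ig^2\tau_j/m_i\le\beta^{-3}$. Hence

$$b_i\le1+1/N\qquad(i\ge j+12).\tag{16}$$

*Step 3: the integral of $\Phi$.* In Steps 3 and 4, integrals are over $[\tau_{j-1},\tau]$.

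Let $\hat p_i,\hat q_i$ solve the recursion (6) starting from $\hat q_f=0$, so that $\hat p_i\le p_i$. Telescoping with (5) gives

$$\Phi=\hat p_N(h^2+\mu)+\sum_{i>f}\Big[\mu\hat q_i+\hat p_{i-1}(\mu+\mu a_i^2+\gamma_i\ell_i^2)\Big].$$

By (16), at most 23 stages above $f$ have $b_i>1+1/N$. Therefore $\hat p_i,\hat q_i\lesssim N\bar m_Ng^{46}$, and

$$\Phi\le p_Nh^2+\sum_{i>f}\psi_i+O\big(N^2g^{48}\bar m_N\mu\big).$$

The last term has integral $O(N^2\beta^{2j-N+48})=O(\beta^{j+49})$.

For $f<i<j$, (11) and (iii) give $\int\psi_i\le3m_i\gamma_ig^2\tau_j\le3\beta^{j+46}$.

For $i\ge j$, the last equation of (8) gives $p\gamma|\ell|\lesssim|\dot\vartheta|+eg$. Multiplying by $|\ell|\lesssim g^2$ yields $\psi\lesssim g^2|\dot\vartheta|+eg\sqrt{\psi/(p\gamma)}$. Since $e^2/\gamma=\beta^{127}$,

$$\psi_i\lesssim g^2|\dot\vartheta_i|+g^2\beta^{127}/p_{i-1}.$$

Similarly, $p_Nh^2\le h+|\dot h|$ implies $p_Nh^2\le2|\dot h|+1/p_N$.

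By (7), the integrals of $|\dot\vartheta_i|$ and $|\dot h|$ are at most $\sqrt{\tau_j}$. With (14), each of these terms has integral $O(\beta^{j+51})$. Altogether $\int\Phi\lesssim N\beta^{j+51}$. Since $m_f=\beta^{j+58}$,

$$\int\Phi\le m_f.\tag{17}$$

*Step 4: statement (ii).* Apply (9) at stage $f$, together with

$$2w^\top S(w-\alpha)\ge(w-\alpha)^\top S(w-\alpha)-\alpha^\top S\alpha.$$

This gives $\frac{d}{d\tau}m_f|w_f|^2\le-q_fZ_f+m_f|\alpha|^2\mathrm{Tr}S_f$. Consequently,

$$\int q_fZ_f\le2g^2m_f\Big(1+\int\mathrm{Tr}S_f\Big).$$

By (5) and the bounds for stage $f+1$,

$$\mathrm{Tr}S_f\lesssim\gamma_f\vartheta_f^2+\gamma_fg^4+g^2Z_{f+1}.$$

By (11) and (iii), $\int\gamma_f\vartheta_f^2=\bar m_f^{-1}\int e_f\vartheta_f^2\le3\gamma_fg^2\tau_j$. Since $b_{f+1}\ge g/2$, also $g^2Z_{f+1}\lesssim\Phi/m_{f+1}$. So (12) and (17) give $\int\mathrm{Tr}S_f\lesssim1/\beta$. It follows that $\int\Psi\le4g^2m_f$, and (ii) holds strictly.

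*Step 5: stage $j$ becomes an amplifier.* The preceding bounds now hold on the whole epoch. By (14), $p_{j-1}\ge\bar m_j$, so $\psi_j\ge e_j\ell_j^2$. Since $a_j=\ell_j-b_j\vartheta_j$, one has $U_j\le3m_jg^2(\ell_j^2+\vartheta_j^2)$. Thus (11) gives

$$\dot U_j\le-\frac{e_j}{3m_jg^2}U_j+m_j\gamma_jg^2.$$

The epoch has length at least $\tau_j/2$. Moreover, $e_j\tau_j=\beta m_jg^2$ and $U_j(\tau_{j-1})\le3m_jg^2$. Since $\gamma_j\tau_j=\beta^{-46}$,

$$U_j(\tau_j)\le3m_jg^2\exp(-\beta/6)+m_j\gamma_jg^2\tau_j\le2m_j\gamma_jg^2\tau_j.$$

This is (iii) for stage $j$. It gives $a_j(\tau_j)^2\le1$, and hence $b_j(\tau_j)>g/2$ by (15). Step 2 supplies the remaining assumptions for epoch $j+1$. ∎

*Proof of Theorem 4.* By (14), $p_N\ge1$ throughout $[0,\tau_N]$. Therefore

$$\Delta\ge(1-h)^2+p_Nh^2\ge\tfrac12.$$

In the original time scale, this holds until $\tau_N/2\ge\beta^{2N}$. ∎

## D Analysis: the deterministic case

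This section proves Theorem 6, with notation independent of Appendix C. The constant $c_2$ is chosen small compared with all implied constants.

### D.1 The construction

The layers are $(y_i,z_i)$ for $0\le i\le N$, arranged in a cycle. The matrix $A_*$ is the shift

$$y_0\to\dots\to y_N\to z_0\to\dots\to z_N\to0.$$

For $0\le i<N$, input $i$ is added to $z_{i+1}$. Take $H_*=\mathrm{diag}(\omega_i)$, with $\omega_0=\rho$ and all other $\omega_i=1$. Let $\bar x$ be the unit vector at $y_0$. Then $\Sigma_{K^*}\succeq I$.

For a layered gain, let $w_i=(a_i,b_i)$ be row $i$ of $D$, so that $z_{i+1}^+=z_i-a_iy_i-b_iz_i$. Always $A_K^d=0$. The trajectory from $\bar x$ visits layer $i$ twice, first in state $s_i=(1,\zeta_i)$ and then in state $(0,h_i)$, where

$$\zeta_0=0,\quad \ell_i=w_i\cdot s_i,\quad \zeta_{i+1}=\zeta_i-\ell_i,\qquad h_0=1,\quad h_{i+1}=(1-b_i)h_i.$$

For $i\ge1$, the diagonal entries of $X$ at $z_i$ satisfy $p_N=0$ and $p_i=b_i^2+(b_i-1)^2p_{i+1}$. The diagonal entries of $H_K$ are $H_i=\omega_i+p_{i+1}$. With $\psi=p_1h_1^2$,

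$$\Delta=F+\mu\,\mathrm{Tr}X,\qquad F=\rho a_0^2+\sum_{i\ge1}\ell_i^2+\rho b_0^2+\psi.$$

Putting $\lambda_i=\frac12\partial F/\partial a_i$, one has

$$\tfrac12\nabla_{w_i}F=\lambda_is_i+(0,\chi_i),\qquad \chi_i=h_i^2\big(\omega_ib_i+(b_i-1)p_{i+1}\big),\qquad \omega_i\ell_i=\lambda_i+\sum_{j>i}b_j\lambda_j.\tag{18}$$

The last identity follows by differentiating $F$ with respect to $\ell_i$, using $a_j=\ell_j+b_j\sum_{i<j}\ell_i$.

The initial gain is

$$w_0=\big(\sqrt3,\ 1-\rho/(4N)\big),\qquad w_i=(2\sqrt3,\ 2)\quad(i\ge1).$$

For $i\ge1$, it has $\ell_i=0$, $\zeta_i=-\sqrt3$ and $|h_i|=\rho/(4N)$. Hence $\sigma_{\min}(\Sigma_{K_0})\gtrsim(\rho/N)^2$. Since $p_1=4(N-1)$,

$$3\rho\le F(K_0)\le4\rho-\rho^2/(4N).\tag{19}$$

For $1\le i<N$, the maps from layer $i$ to layer $i+1$ are all the same involution. Thus $\|A_{K_0}^t\|\lesssim1$. Lemma 7 and (2) now give the stated regularity.

### D.2 Trapped gains

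Call a layered gain **trapped** if $\Delta\le4\rho$ and, for every $1\le i<N$, both $b_i>0$ and $\big||w_i|-4\big|\le1/N$. Let $S_i$ be the $i$th block of $\Sigma_K$, let $g_i=\nabla_{w_i}C$, and put $\nu=\rho^29^{-N}$.

**Lemma 11.** (Trapped gains) *The gain $K_0$ is trapped. Every trapped gain satisfies:*

*(i) $\Delta\ge\rho/(1+\rho)$.*

*(ii) All $H_i\ge1$, and $H_j\lesssim H_i$ for $j\ge i$. For $1\le i<N$, $h_i^2\le\psi$ and $|\chi_i|\le2\psi$.*

*(iii) If $|a_0|\le1/N$, then $H_0\gtrsim9^N$.*

*(iv) $\|S_i-s_is_i^\top-\mathrm{diag}(0,h_i^2)\|\le\nu$ and $|g_i-\nabla_{w_i}F|\le\nu$. Moreover, $\|S_i\|\lesssim1$ for $i<N$.*

*Proof.* From $F\le4\rho$, one gets $|a_0|,|b_0|\le2$ and $\sum_{i\ge1}|\ell_i|\le1/N$. Since $a_i=\ell_i-b_i\zeta_i$,

$$|\zeta_i|\le|a_0|+1/N,\qquad b_i\sqrt{1+\zeta_i^2}\ge4-2/N\qquad(1\le i<N).\tag{20}$$

In particular $p_1\ge b_1^2\ge1$, so $\rho b_0^2+\psi\ge\rho/(1+\rho)$. This proves (i) and shows that $a_0^2\le3+\rho$.

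Returning to (20) gives $b_i\ge2-3/N$. Every product of consecutive factors $(b_i-1)^2$ with $i\ge1$ is therefore $\gtrsim1$. The recursion for $p_i$ and the inequality $p_ih_i^2\le\psi$ now give (ii).

If $|a_0|\le1/N$, then (20) gives $b_i\ge4-3/N$, which proves (iii).

For (iv), a path in the graph of $A_K$ crosses from the $y$ coordinates to the $z$ coordinates at most once, and has weight $O(3^N)$. So the entries of $A_K^t$ are $O(N3^N)$, and

$$\mathrm{Tr}X\lesssim\sum_t\|A_K^t\|_F^2\lesssim N^59^N.$$

These estimates remain valid when a single coordinate of one $w_i$ is changed by $\pm1$. The function $\mathrm{Tr}X=\sum_t\|H_*^{1/2}DA_K^t\|_F^2$ is quadratic in each such coordinate. Its partial derivatives thus equal central differences, and are also $O(N^59^N)$. Since $\mu N^59^N\le c_2\nu$, statement (iv) follows.

The same path estimate gives $\mu\,\mathrm{Tr}X\le\nu$ at $K_0$. By (19), $K_0$ is trapped. ∎

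**Lemma 12.** (One step) *Let $K$ be trapped, and let $K'$ result from (3) with $0\le\eta\le M$ and $1/M\le\delta\le1$. Put $\mathcal E=\langle\nabla C(K),K-K'\rangle$. For $1\le i<N$,*

$$|w_i'-w_i|^2\le M^2\mathcal E,\qquad \big||w_i'|^2-|w_i|^2\big|\lesssim N^4M^2\mathcal E+NM^3\nu.$$

*Proof.* Put $G_i=(1-\delta)S_i+\delta I$ and $\hat\eta_i=\eta H_i^{-\theta}$, so that $w_i'=w_i-\hat\eta_iG_i^{-1}g_i$. By Lemma 11, $\|G_i\|\lesssim1$, $\hat\eta_i\le\eta$, and $\hat\eta_i\lesssim\hat\eta_j$ for $j\ge i$. Hence

$$\mathcal E=\sum_j\hat\eta_j\,g_j^\top G_j^{-1}g_j\gtrsim\sum_j\hat\eta_j|g_j|^2.$$

The first claim follows from $\|G_i^{-1}\|\le M$.

By (18) and Lemma 11, $|\lambda_j|\le|g_j|+\nu$ and $\omega_i|\ell_i|\lesssim\sum_{j\ge i}(|g_j|+\nu)$. For $i\ge1$, they also give

$$|w_i\cdot g_i|\lesssim|\ell_i||g_i|+\psi+\nu,\qquad |S_iw_i|\lesssim|\ell_i|+\psi+\nu.$$

Using $\delta G_i^{-1}=I-(1-\delta)S_iG_i^{-1}$ and $\psi,\nu\le1$,

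$$|w_i^\top G_i^{-1}g_i|\le M|w_i\cdot g_i|+M^2|S_iw_i||g_i|\lesssim NM^2\Big(\sum_{j\ge i}|g_j|^2+\psi+\nu\Big).$$

Consequently,

$$\big||w_i'|^2-|w_i|^2\big|\lesssim NM^2(\mathcal E+\eta\psi+M\nu).\tag{21}$$

It remains to bound $\eta\psi$. The second coordinate of $\frac12\nabla_{w_0}F$ is $\rho-H_0h_1$. So $\psi\le H_0h_1^2\lesssim(\rho^2+|g_0|^2)/H_0$. Since $\eta/H_0\le\hat\eta_0$,

$$\eta\psi\lesssim\mathcal E+\eta\rho^2/H_0.$$

If $|a_0|\le1/N$, the last term is $O(M\nu)$ by Lemma 11(iii). Otherwise,

$$\rho/N\le\omega_0|\ell_0|\lesssim\sum_j|g_j|+N\nu.$$

This gives $\rho^2\lesssim N^3\sum_j|g_j|^2$, so the last term is at most $\hat\eta_0\rho^2\lesssim N^3\mathcal E$. Substituting into (21) completes the proof. ∎

*Proof of Theorem 6.* The first item was established above.

For the second, (4) shows that the cost never increases and that the values of $\mathcal E$ sum to at most $M\Delta(K_0)\le4M\rho$. Suppose $n\le9^N$ and $K_0,\dots,K_{n-1}$ are trapped. Summing Lemma 12 shows that at $K_n$, for $i\ge1$,

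$$\big||w_i|^2-16\big|\lesssim N^4M^3\rho+NM^3\rho^2\lesssim c_2/N.$$

Each step changes $w_i$ by at most $2\sqrt{M^3\rho}<1$, and trapped gains have $b_i\ge2-3/N$. So $b_i$ remains positive, and $K_n$ is trapped. Lemma 11(i) now gives $\Delta(K_n)\ge\rho/(1+\rho)\ge\Delta(K_0)/5$.

For the third item, suppose $w_j=0$ for all $j>i$. Then $p_{i+1}=0$, and since $X\succeq0$, the row of $X$ at $z_{i+1}$ vanishes. By (2), row $i$ of $H_K^{-1}E_K$ equals $w_i$. The Gauss-Newton step therefore sets $w_i$ to zero and keeps the later rows zero. After $N$ steps, $K=K^*$. ∎
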